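\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\proj}{Proj}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\publish}{f_{\mathrm{publish}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Average-to-Delete:\\ A Short Analysis of Perturbed Distributed Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

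\begin{abstract}
We give a short, self-contained proof of the main theorem of Neel, Roth and Sharifi-Malvajerdi on data deletion by perturbed distributed descent. Their proof imports the analysis of parameter averaging by Zhang, Duchi and Wainwright. We replace that analysis by an exchange of one sample point and one Taylor expansion, which also removes a factor $\log d$ from the error. One convergent series replaces their induction over the parts of the sample. The printed theorem needs two corrections, as we show by examples: the parallel copies of the algorithm should be pooled, since selecting the best one can reveal a deletion, and the optimum must be interior. With an added post-processing step we obtain the stated tradeoff without the interior condition as well.
\end{abstract}

\section{Introduction}

A person who withdraws a record from a service expects the models trained on it to forget it too. Retraining after each request achieves this, at great expense. An unlearning algorithm tries to produce, much more cheaply, a model whose distribution is close to that of the retrained one \cite{GGVZ19}.

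Can this be kept up over an unlimited sequence of requests? For convex losses, Neel, Roth and Sharifi-Malvajerdi \cite{NRS20} showed how. Their main result (Theorem 4.5 of the arXiv version) concerns \emph{perturbed distributed descent}. The algorithm keeps a bootstrap sample of the data, divided into small shards with one model each. A request changes few shards, so each of these can be given many gradient steps. The public model is the average of the shard models plus Gaussian noise. This paper gives an elementary proof of that result.

\subsection{Our Results and Techniques}

The difficult part of the theorem is its accuracy claim. The minimizer $\theta^*_S$ of a shard $S$ of $b$ points is typically at distance $b^{-1/2}$ from the minimizer of the full loss $F$. For averaging to help, its \emph{bias} must be only $\bigo(1/b)$. The proof in \cite{NRS20} obtains this from \cite{ZDW13}, whose argument uses concentration of the empirical Hessian, matrix moment inequalities and high moments of remainder terms. We use the chain
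\[
\nabla F(\E\theta^*_S)\;\approx\;\E\nabla F(\theta^*_S)\;\approx\;\E\nabla f_S(\theta^*_S)\;\approx\;0 ,
\]
where $f_S$ is the loss on the shard. Each step costs $\bigo(1/b)$. The first is Taylor's theorem at the mean, where the linear term has expectation zero. The second exchanges one sample point. The third is optimality of $\theta^*_S$. No random matrix appears.

For the unlearning claim, \cite{NRS20} maintains a bound for each shard in terms of its whole history. We follow one number, essentially the mean optimization error of the shards. Round $i$ raises it by at most a fraction $1/(10i^2)$ of its initial value, so it never doubles.

The printed theorem cannot be proved verbatim, for two reasons (Appendix~\ref{app:examples}).
\begin{enumerate}
\item To boost confidence, \cite{NRS20} runs $C$ copies of the algorithm and publishes the one of least loss. Unlearning and retraining may select different copies, and the unlearning claim can fail for every $C\ge2$. We pool the shards and budgets of the copies. This is their own algorithm with a single larger copy, at the same total cost. The accuracy claim for the original selection rule also follows from our proof (Remark~\ref{rem:selection}).
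\item Their proof needs the optimum to be interior, which is Assumption A of \cite{ZDW13}, but their statement omits this. Without it the accuracy claim is false for their algorithm, so we state it. Appendix~\ref{app:boundary}, which the main proof does not use, removes it by changing how models are published.
\end{enumerate}
Also, the printed budget for round $i$ grows as $\log^2 i$, whereas strong unlearning allows only $\log i$. Our proof covers both the printed budget and a smaller one that grows as $\log i$.

\subsection{Related Work}

The algorithm, its parameters and the coupling of unlearning with retraining are due to \cite{NRS20}. Reservoir sampling is classical \cite{Vit85}, and sharding was used for unlearning in \cite{B19}. Later work treats exact unlearning \cite{U21}, adaptive requests \cite{G21} and other reference distributions for sequences of deletions \cite{BAC26}. We know of no other proof of the distributed theorem.

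Zhang, Duchi and Wainwright \cite{ZDW13} proved the averaging bound that we replace. Rosenblatt and Nadler \cite{RN14} and Huang and Huo \cite{HH15} also control the bias, by expanding the estimator around the population optimum. Mann et al.\ \cite{M09} used stability and McDiarmid's inequality for the fluctuations of an average of models, as we do.

The ingredients of our bias bound are known. Stability of strongly convex minimization and the exchange argument come from \cite{BE02,SSSS09}. The exchange is applied to gradients in \cite{Lei23}; see \cite{NN26,IVR27} for recent uses. The difference between $\nabla F(\E\theta)$ and $\E\nabla F(\theta)$ underlies the analysis of the bias of stochastic gradient descent in \cite{GYM21}. Our contribution is to combine these into a replacement for the averaging theorem, and to shorten and repair the rest of the argument.

\subsection{Summary of Results}

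Table~\ref{table} compares the two analyses. Section~\ref{sec:distributed} proves the theorem from the two facts about convex functions in Section~\ref{sec:model} and the standard probability estimates in Appendix~\ref{app:tools}.

\begin{table}[h]
\centering
\def\arraystretch{1.2}
\begin{tabular}{|l|l|l|}
\hline
 & \cite{NRS20} & this paper\\
\hline
bias of a shard & imported from \cite{ZDW13} & Lemma~\ref{lem:bias}\\
optimization error & induction over shard histories & one convergent series\\
high probability & best of $C$ copies & bounded differences\\
\hline
sampling term of the error & $n^{-\xi}\log d+n^{-3\xi/2}$ & $n^{-\xi}$\\
dimension factor in the noise term & $d\log^2(d/\beta)$ & $d+\log(1/\beta)$\\
growth of the budget & $\log^2 i$ & $\log i$\\
\hline
\end{tabular}
\caption{Here $n$ is the initial number of records, $d$ the dimension, $\beta$ the failure probability, $i$ the round, and $n^\xi$ the sample size per copy.}
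\label{table}
\end{table}

\section{Model and Preliminaries}\label{sec:model}

We work in the model of \cite{NRS20}. A dataset is a finite set of records; equal values are told apart by labels. Starting from $\D_0$, of size $n\ge2$, update $i$ adds or deletes one record and produces $\D_i$, of size $n_i\ge n/2$. The updates are fixed in advance. A learning algorithm $\A$ builds a secret state from a dataset, an unlearning algorithm $\R_\A$ revises the state after each update, and $\publish$ turns a state into a public model. We write $\tilde\theta_i$ for the public model of round $i\ge0$. All parameters, including those used in retraining, are set from the initial size $n$.

\begin{definition}[Unlearning]
Write $X\approx_{\epsilon,\delta}Y$ if $\Pr[X\in U]\le e^\epsilon\Pr[Y\in U]+\delta$ for all measurable $U$, and likewise with $X$ and $Y$ exchanged. We call $\R_\A$ an $(\epsilon,\delta)$-unlearning algorithm if $\tilde\theta_i\approx_{\epsilon,\delta}\publish(\A(\D_i))$ for all $i\ge1$, whatever the data and updates.
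\end{definition}

\subsection{Learning Framework: ERM}

Models lie in a compact convex set $\Theta\subset\mathbb{R}^d$ with nonempty interior and diameter $D$. Norms are Euclidean or operator norms. Each record $z$ has a loss $f_z$. For a dataset or sample $S$, let $f_S$ be the mean of its losses and $\theta^*_S$ the minimizer of $f_S$ over $\Theta$.

\begin{definition}[Accuracy and strong unlearning]
The pair $(\A,\R_\A)$ is $(\alpha,\beta)$-accurate if, whatever the data and updates, $\Pr[f_{\D_i}(\tilde\theta_i)-f_{\D_i}(\theta^*_{\D_i})>\alpha]<\beta$ for all $i\ge0$. Unlearning is \emph{strong} if $\alpha,\beta$ do not depend on $i$ and the budget of gradient evaluations in round $i$ is $\bigo(1+\log i)$ times that of round $1$.
\end{definition}

\subsection{Loss Function Properties}

\begin{assumption}\label{ass:loss}
On $\Theta$, each $f_z$ is $m$-strongly convex, $L$-Lipschitz and $M$-smooth, with $0<m<M$. Its Hessian is $G$-Lipschitz and has norm at most $H$.
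\end{assumption}

\begin{assumption}\label{ass:interior}
For some $\rho>0$ and all $i$, the ball of radius $\rho$ around $\theta^*_{\D_i}$ lies in $\Theta$.
\end{assumption}

Assumption~\ref{ass:loss} is in force throughout. It implies $D\le2L/m$, since $m\norm{\theta-\theta'}\le\norm{\nabla f_z(\theta)-\nabla f_z(\theta')}\le2L$.

Noise can move a model out of $\Theta$, and \cite{NRS20} treats the losses as $M$-smooth there too. We do the same. One may instead project the public model onto $\Theta$. This preserves indistinguishability and does not increase the distance to the optimum, so the proof covers both conventions.

\subsection{Sensitivity and Gradient Descent}

Put $\gamma=(M-m)/(M+m)$ and $\eta=2/(M+m)$. A \emph{gradient step} on $h$ is the map $\theta\mapsto\proj_\Theta(\theta-\eta\nabla h(\theta))$.

\begin{lemma}\label{lem:convex}
Let $h,\bar h$ have Hessians with eigenvalues in $[m,M]$, and minimizers $\theta,\bar\theta$ over $\Theta$.
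\begin{enumerate}
\item Sensitivity: $m\norm{\bar\theta-\theta}\le\norm{\nabla h(\bar\theta)-\nabla\bar h(\bar\theta)}$.
\item Contraction: a gradient step on $h$ multiplies the distance to $\theta$ by at most $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Optimality gives $\ip{\nabla h(\theta)}{\bar\theta-\theta}\ge0\ge\ip{\nabla\bar h(\bar\theta)}{\bar\theta-\theta}$. Hence
\[
m\norm{\bar\theta-\theta}^2\le\ip{\nabla h(\bar\theta)-\nabla h(\theta)}{\bar\theta-\theta}\le\ip{\nabla h(\bar\theta)-\nabla\bar h(\bar\theta)}{\bar\theta-\theta},
\]
which proves the first part. The gradient step fixes $\theta$. It is $\gamma$-Lipschitz because $\norm{I-\eta\nabla^2h}\le\gamma$ and projection is nonexpansive.
\end{proof}

In particular, if two samples $S,S'$ of size $b$ differ in at most $s$ positions, then
\begin{equation}\label{eq:stable}
\norm{\theta^*_S-\theta^*_{S'}}\le\frac{2Ls}{mb}.
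\end{equation}

\section{Perturbed Distributed Descent}\label{sec:distributed}

Fix $1\le\xi\le4/3$ and $\I\ge1$. Let $B=n^\xi$ and $K=b=\sqrt B$, taken to be an integer as in \cite{NRS20}. For an integer $C\ge1$, the state consists of $CK$ shards. Each shard has a model and $b$ \emph{slots}, and each slot holds one record. The procedures below are Algorithms 4--7 of \cite{NRS20} with $(1,CB,CK,CT_i)$ in place of $(C,B,K,T_i)$, and with the reservoir step described one slot at a time. Round $i$ uses at most $CnT_i$ gradient evaluations.

\begin{algorithm}[H]
\caption{$\A$: \textbf{Learning}}
\begin{algorithmic}[1]
\State Fill the $CB$ slots with independent uniform draws from the dataset.
\State On each shard, take $T$ gradient steps from a fixed point of $\Theta$ and store the result.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\R_\A$: \textbf{Unlearning} in round $i$}
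\begin{algorithmic}[1]
\State If $z$ is added, overwrite each slot with $z$, independently with probability $1/n_i$.
\State If $z$ is deleted, refill each slot that holds $z$ with an independent uniform draw from $\D_i$.
\State If $k_i>0$ shards changed, advance each of their models by $t_i=\lfloor CnT_i/(bk_i)\rfloor$ gradient steps.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\publish$: \textbf{Publishing}}
\begin{algorithmic}[1]
\State Output the average of the $CK$ stored models plus fresh noise $Z\sim\N(0,\sigma^2I_d)$.
\end{algorithmic}
\end{algorithm}

We abbreviate
\[
w=n^{\frac{4-3\xi}{2}}=\frac{n^2}{Bb}\ge1,\quad J=\I w,\quad \Delta=\frac{L\gamma^J}{mn},\quad \lambda_i=\log\frac{2i}{\delta},\quad R_i=\min\{1+10i\lambda_i,\;n\}.
\]

\begin{theorem}[Accuracy, Unlearning, and Computation Tradeoffs]\label{thm:main}
Let $\delta\le1/2$, $\delta=\bigo(1/B)$ and $\epsilon=\bigo(\log(1/\delta))$. Under Assumption~\ref{ass:loss}, run the algorithms with
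\[
T\ge J+\frac{\log\bigl(DmL^{-1}B(1+10\lambda_1)\bigr)}{\log(1/\gamma)},\qquad
T_i=10\lambda_i\Bigl(\I+\frac{\log R_i}{w\log(1/\gamma)}\Bigr),
\]
\[
\sigma=\frac{4\sqrt2\,\Delta}{(1-\gamma^J)\bigl(\sqrt{\lambda_1+\epsilon}-\sqrt{\lambda_1}\bigr)} .
\]
\begin{enumerate}
\item Unlearning: for every $C\ge1$, $\R_\A$ is an $(\epsilon,\delta)$-unlearning algorithm, and $T_i/T_1=\bigo(1+\log i)$.
\item Accuracy: under Assumption~\ref{ass:interior}, for $0<\beta<1$ and $C=\lceil\log_2(2/\beta)\rceil$, the pair $(\A,\R_\A)$ is $(\alpha,\beta)$-accurate with
\begin{equation}\label{eq:alpha}
\alpha=\bigo\left(\frac{ML^2\gamma^{2J}\,(d+\log(1/\beta))\log(1/\delta)}{m^2(1-\gamma)^2\epsilon^2n^2}\right)+\bigo\left(\frac1{n^\xi}\right).
\end{equation}
The last constant depends only on $m,L,M,G,H,\rho$. In particular, unlearning is strong.
\end{enumerate}
\end{theorem}

The values of $T$ and $\sigma$ are those of \cite{NRS20}. Their $T_i$ is the larger value obtained by taking $R_i=1+10i\lambda_i$. Our proofs of indistinguishability and accuracy use only a lower bound on $T_i$, so they apply to that value too.

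\subsection{Sampling, Optimization Error, and Bias}

Let $s_i$ be the number of slots changed in round $i$. Let $\good$ be the event that $s_i\le5\lambda_iCB/n$ for all $i\ge1$.

\begin{lemma}[Sampling]\label{lem:sampling}
After round $i$, the slots are independent and uniform on $\D_i$. The event $\good$ fails with probability at most $(\delta/2)^C$.
\end{lemma}

\begin{proof}
Slots evolve independently. By induction, a slot holds a given surviving record with probability $(1-1/n_i)/n_{i-1}$ after an addition, and $(1+1/n_i)/n_{i-1}$ after a deletion. Both equal $1/n_i$.

A slot changes with probability $1/n_i$ or $1/n_{i-1}$, which is at most $2/n$. So $\E e^{s_i}\le e^{2(e-1)r}$, where $r=CB/n\ge C$. Since $2(e-1)\le3\log4\le3\lambda_i$, Markov's inequality gives
\[
\Pr[s_i>5\lambda_ir]\le e^{-2\lambda_ir}\le\bigl(\delta/(2i)\bigr)^{2C}.
\]
The sum over $i$ is at most $2(\delta/2)^{2C}\le(\delta/2)^C$.
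\end{proof}

Let $e_{ij}$ be the distance after round $i$ from the model of shard $j$ to the exact minimizer of that shard.

\begin{lemma}[Optimization error]\label{lem:track}
On any dataset, $\A$ leaves each model within $\Delta$ of its shard's minimizer. On $\good$, we have $\avg_je_{ij}\le2\Delta$ for all $i$.
\end{lemma}

\begin{proof}
The first claim holds because $D\gamma^T\le\Delta$. Put $\Phi_i=\avg_j\max\{e_{ij},\Delta\}$, so that $\Phi_0=\Delta$. Unchanged shards keep their errors. For the changed ones, $k_i\le s_i$ and $J\ge1$ give, on $\good$,
\[
t_i\ge\frac{wT_i}{5\lambda_i}-1\ge J+\frac{2\log R_i}{\log(1/\gamma)},\qquad\text{so}\qquad\gamma^{t_i}\le\frac{\gamma^J}{R_i^2}.
\]
If $R_i=n$, a changed shard ends with error at most $D\gamma^J/n^2\le\Delta$, and $\Phi$ does not increase. Otherwise $R_i\ge10i\lambda_i$. By \eqref{eq:stable} and contraction, the error of a shard with $s$ changed slots grows by at most $\gamma^{t_i}\cdot2Ls/(mb)$. Averaging over the $CK$ shards gives
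\[
\Phi_i-\Phi_{i-1}\le\frac{\gamma^J}{R_i^2}\cdot\frac{2Ls_i}{mCB}\le\frac{10\lambda_i\Delta}{R_i^2}\le\frac{\Delta}{10i^2}.
\]
These increments sum to less than $\Delta$.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
Fix $i$ and write $F=f_{\D_i}$, $\theta^*=\theta^*_{\D_i}$. Let $S=(z_1,\dots,z_b)$ be independent uniform draws from $\D_i$, and put $\mu=\E\theta^*_S$ and $\nu=\E\nabla f_S(\theta^*_S)$. Then
\begin{equation}\label{eq:bias}
\E\norm{\theta^*_S-\theta^*}^2\le\frac{L^2}{m^2b},\qquad
\norm{\nabla F(\mu)-\nu}\le\frac{GL^2}{2m^2b}+\frac{2HL}{mb}.
\end{equation}
Under Assumption~\ref{ass:interior},
\[
\norm{\mu-\theta^*}\le\frac{QL}{mb},\qquad\text{where}\quad Q=\frac{GL}{2m^2}+\frac{2H}{m}+\frac{L^2}{m^2\rho^2}.
\]
\end{lemma}

\begin{proof}
By sensitivity, $m\norm{\theta^*_S-\theta^*}\le\norm{\nabla f_S(\theta^*)-\nabla F(\theta^*)}$. Here $\nabla f_S(\theta^*)$ is an average of $b$ independent vectors of norm at most $L$ and mean $\nabla F(\theta^*)$. This proves the first bound.

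Expand $\nabla F$ around $\mu\in\Theta$. The linear term has mean zero, so
\[
\norm{\E\nabla F(\theta^*_S)-\nabla F(\mu)}\le\frac G2\,\E\norm{\theta^*_S-\mu}^2\le\frac G2\,\E\norm{\theta^*_S-\theta^*}^2\le\frac{GL^2}{2m^2b}.
\]
Next, form $S'$ from $S$ by redrawing $z_1$. By symmetry, $\nu=\E\nabla f_{z_1}(\theta^*_S)$. Since $S'$ is independent of $z_1$ and distributed as $S$, we also have $\E\nabla F(\theta^*_S)=\E\nabla f_{z_1}(\theta^*_{S'})$. Thus \eqref{eq:stable} gives
\[
\norm{\E\nabla F(\theta^*_S)-\nu}\le H\,\E\norm{\theta^*_{S'}-\theta^*_S}\le\frac{2HL}{mb},
\]
which completes \eqref{eq:bias}.

Under Assumption~\ref{ass:interior}, $\nabla f_S(\theta^*_S)$ vanishes unless $\norm{\theta^*_S-\theta^*}\ge\rho$. Markov's inequality therefore gives $\norm\nu\le L\cdot L^2/(m^2\rho^2b)$. Also $\nabla F(\theta^*)=0$, so strong convexity gives $m\norm{\mu-\theta^*}\le\norm{\nabla F(\mu)}\le QL/b$.
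\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a round $i$. Let $x$ be the average of the stored models and $x^*$ the average of the exact shard minimizers. On $\good$ we have $\norm{x-x^*}\le2\Delta$, by Lemma~\ref{lem:track}.

\emph{Unlearning.} By Lemma~\ref{lem:sampling}, we may realize $\A(\D_i)$ by training afresh on the current shards. The resulting average $x'$ is within $\Delta$ of $x^*$. Condition on all the sampling randomness. On $\good$, the two public models are Gaussians with covariance $\sigma^2I_d$ whose means differ by at most $3\Delta$. Our $\sigma$ allows a difference of $8\Delta$ in Lemma~\ref{lem:gauss}, so they are $(\epsilon,\delta/2)$-indistinguishable. Average this inequality over the sampling randomness and add $\Pr[\good^c]\le\delta/2$. We obtain $\tilde\theta_i\approx_{\epsilon,\delta}\publish(\A(\D_i))$.

For the budget, note that $2\le R_1\le R_i\le\min\{i^2R_1,n\}$. Hence
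\[
\frac{T_i}{T_1}\le\Bigl(1+\frac{\log i}{\lambda_1}\Bigr)\frac{\log R_i}{\log R_1}\le1+2\log_2i+\frac{\log_2n}{\lambda_1}\log i ,
\]
and $\log n=\bigo(\lambda_1)$ because $\delta=\bigo(1/B)$.

\emph{Accuracy.} Use the notation of Lemma~\ref{lem:bias}. The vector $x^*$ has mean $\mu$ and is a function of $CB$ independent slots. By \eqref{eq:stable}, changing one slot moves it by at most $2L/(mCB)$. Consider the bounds
\begin{equation}\label{eq:three}
\norm{x-x^*}\le\frac{2L}{mb},\qquad\norm{x^*-\mu}\le\frac{4L}{mb},\qquad\norm Z^2\le4\sigma^2(d+2C).
\end{equation}
Each fails with probability at most $4^{-C}\le\beta/8$. The first holds on $\good$, since $b\le n$. The second is Lemma~\ref{lem:conc} with $k=B$ and $a=L/m$. The third is Lemma~\ref{lem:gauss}.

When all three hold, Lemma~\ref{lem:bias} gives $\norm{x-\theta^*}\le(Q+6)L/(mb)$. By smoothness and $\nabla F(\theta^*)=0$,
\[
F(\tilde\theta_i)-F(\theta^*)\le\frac M2\norm{x+Z-\theta^*}^2\le4M\sigma^2(d+2C)+\frac{ML^2(Q+6)^2}{m^2n^\xi}.
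\]
This implies \eqref{eq:alpha}, since $\sigma\le8\sqrt2\,\Delta\sqrt{\lambda_1+\epsilon}\big/\bigl((1-\gamma)\epsilon\bigr)$ and $\lambda_1+\epsilon=\bigo(\log(1/\delta))$.
\end{proof}

\begin{remark}[The original selection rule]\label{rem:selection}
The case $C=1$ is exactly one copy of the algorithm of \cite{NRS20}, so each fixed copy is an $(\epsilon,\delta)$-unlearning algorithm. For one copy, the first two bounds in \eqref{eq:three} hold together with probability at least $1/2$. With probability at least $1-2^{-C}\ge1-\beta/2$, one of $C$ independent copies is therefore within $(Q+6)L/(mb)$ of $\theta^*$. By smoothness and strong convexity, the copy of least loss is within $\sqrt{M/m}$ times this distance. So \eqref{eq:alpha} also holds when the best copy is published.
\end{remark}

\appendix
\section*{Appendix}

\section{Probabilistic Tools}\label{app:tools}

Both lemmas are standard. The calibration in the first is that of \cite{BS16}.

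\begin{lemma}[Gaussian noise]\label{lem:gauss}
Let $Z\sim\N(0,\sigma^2I_d)$ and $\lambda=\log(2/\delta)$. If $\norm{x-x'}\le\sqrt2\,\sigma(\sqrt{\lambda+\epsilon}-\sqrt\lambda)$, then $x+Z\approx_{\epsilon,\delta/2}x'+Z$. Moreover, $\Pr[\norm Z^2>4\sigma^2(d+2C)]\le4^{-C}$.
\end{lemma}

\begin{proof}
Put $a=\norm{x-x'}/\sigma$. Under either law, the log-ratio of its density to the other density is distributed as $\N(a^2/2,a^2)$. Outside an event of probability at most $e^{-\lambda}=\delta/2$, it is at most $a^2/2+a\sqrt{2\lambda}\le\epsilon$. This proves the first claim. The second is Markov's inequality with $\E\exp(\norm Z^2/(4\sigma^2))=2^{d/2}$.
\end{proof}

\begin{lemma}[Bounded differences]\label{lem:conc}
Let $V\in\mathbb{R}^d$ be a function of $N=Ck$ independent variables, and suppose that changing one of them moves $V$ by at most $c=2a/N$. Then $\Pr[\norm{V-\E V}>4a/\sqrt k]\le4^{-C}$.
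\end{lemma}

\begin{proof}
Let $Y=\norm{V-\E V}$, and let $V^{(l)}$ be $V$ with variable $l$ redrawn. The Efron--Stein inequality \cite[Theorem 3.1]{BLM13}, summed over coordinates, gives $\E Y^2\le\frac12\sum_l\E\norm{V-V^{(l)}}^2\le2a^2/N$. So $\E Y\le2a/\sqrt k$. The real function $Y$ also has differences at most $c$. McDiarmid's inequality \cite[Theorem 6.2]{BLM13} then gives $\Pr[Y>\E Y+t]\le\exp(-2t^2/(Nc^2))$, which is $e^{-2C}$ for $t=2a/\sqrt k$.
\end{proof}

\section{Counterexamples to the Printed Statement}\label{app:examples}

In both examples a record has a sign $z\in\{-1,1\}$ and loss $f_z(\theta)=(\theta-z)^2/2$. We take $m=1$, $M=L=3$ and $\xi=1$, so that $B=n=b^2$ and $\gamma=\eta=1/2$. A dataset with equally many records of each sign has loss $(1+\theta^2)/2$.

\paragraph{Selecting the best copy can reveal a deletion.}
Run $C$ separate copies, each with budget $nT_1$, and publish the one of least loss, as in \cite{NRS20}. Let $\Theta=[-2,2]$, start training at $2$, and let $b\ge3$ be odd. Let $\D_1$ be balanced, and let $\D_0$ have one further negative record, which the first update deletes. Assumption~\ref{ass:interior} holds with $\rho=1$. Each gradient step halves the signed difference between a model and its shard's mean.

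Let retraining use the same final samples as unlearning. In either run, a copy's average model is $X+e$. Here $X$ is its sample mean, an odd multiple of $1/B$, and $e$ is the mean signed optimization error. For large $\I$ we have $|e|<1/(2B)$, so both runs select a copy of least $|X|$. In retraining $e>0$, so a tie between opposite values of $X$ goes to the negative one. Thus whenever retraining selects a positive $X$, unlearning does too.

In unlearning, every copy has $e\le3\cdot2^{-T}$, since the deletion can only raise shard means. Consider the event that some copy has $X=-1/B$, while another has $X=1/B$ and had exactly one slot changed, from $-1$ to $1$. The latter copy has
\[
e\le3\cdot2^{-T}-2^{1-t}/B,\qquad t=\lfloor nT_1/b\rfloor .
\]
The theorem permits $T$ to be so large that this is below $-3\cdot2^{-T}$. On this event, unlearning then selects a positive $X$ and retraining a negative one. The probability $p_C$ of the event depends only on $n$ and $C$. It is positive for $C\ge2$ and tends to $1$ as $C\to\infty$.

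As $\I\to\infty$ the noise vanishes, so the probabilities of publishing a positive model differ by at least $p_C-o(1)$. Indistinguishability would bound this difference by $1-e^{-\epsilon}(1-\delta)$. It therefore fails for every $C\ge2$ when $\epsilon,\delta$ are small, and for any given $\epsilon,\delta$ when $C$ is large.

\paragraph{Averaging is inaccurate at the boundary.}
Let $\Theta=[0,1]$, let $b$ be even, and let $\D_0$ be balanced, so that its optimum is $0$. A shard with mean $\bar z$ has minimizer $\max\{0,\bar z\}$. This has expectation $\Omega(b^{-1/2})$ and variance at most $1/b$. Fix $C,\I,\epsilon$, put $\delta=1/n$, and let $n\to\infty$. Both $\Delta$ and $\sigma$ are exponentially small in $\sqrt n$. By Chebyshev's inequality, every copy's average is $\Omega(b^{-1/2})$ with probability tending to $1$. Whether the copies are pooled or selected, the excess loss in round $0$ is $\Omega(n^{-1/2})$, against the claimed $\bigo(1/n)$.

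\section{Optima on the Boundary}\label{app:boundary}

The bounds \eqref{eq:bias} do not need an interior optimum. They show that the average shard gradient is a good estimate of the full gradient at the average model. This estimate can be used in a gradient-corrected objective, a device from \cite{SSZ14,JLY19}. We modify the algorithm as follows.
\begin{enumerate}
\item Use half of the budget for the steps of $\R_\A$, and replace $5$ by $5/2$ in the definition of $\good$.
\item Let each shard also store the gradient of its loss at its model. Refresh these gradients on the changed shards whenever $s_i\le\frac52\lambda_iCB/n$.
\item To publish, let $x$ and $y$ be the averages of the stored models and gradients. Draw $Z=(Z',Z'')\sim\N(0,\sigma_0^2I_{2d})$, where $\sigma_0=(1-\gamma^J)\sigma$. Put $u=\proj_\Theta(x+Z')$ and $g=y+MZ''$. Draw a fresh sample $S_0$ of $Cb$ independent uniform records from $\D_i$. With $\tau=\lceil\lambda_1/\log(1/\gamma)\rceil$, output the result of $\tau+1$ gradient steps from $u$ on
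\[
h(\theta)=f_{S_0}(\theta)+\ip{g-\nabla f_{S_0}(u)}{\theta}.
\]
\end{enumerate}

\begin{theorem}
Take the parameters of Theorem~\ref{thm:main}, with $\delta\le10^{-3}$ (which $\delta=\bigo(1/B)$ implies for large $n$). The modified algorithm uses at most $CnT_i$ gradient evaluations in round $i$. It satisfies both conclusions of Theorem~\ref{thm:main} without Assumption~\ref{ass:interior}. The last constant in \eqref{eq:alpha} depends only on $m,L,M,G,H$ and the constant in $\delta=\bigo(1/B)$.
\end{theorem}

\begin{proof}
Now $2(e-1)\le\lambda_i/2$, so the proof of Lemma~\ref{lem:sampling} applies to the new $\good$. The budget and the bound on $s_i$ are both halved, so Lemma~\ref{lem:track} still holds. Since $Bb\le n^2$, the added work is at most
\[
\tfrac52C\lambda_in+Cb(\tau+2)\le5C\lambda_in+\frac{Cb\lambda_i}{\log(1/\gamma)}\le\tfrac12CnT_i,
\]
where the last step uses $n/w\ge b$ and $R_i\ge2$.

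\emph{Unlearning.} Couple with retraining as before. Gradients are $M$-Lipschitz, so on $\good$ the two values of $(x,y/M)$ differ by at most $3\sqrt2\,\Delta\le8\Delta$. Lemma~\ref{lem:gauss} applies with $\sigma_0$, and the two noisy pairs are $(\epsilon,\delta)$-indistinguishable. Both runs then apply the same randomized map, which depends only on $\D_i$.

\emph{Accuracy.} Use the notation of Lemma~\ref{lem:bias}. Put $\kappa=M/m$ and $W=\norm Z+c/b$, for a sufficiently large constant $c$ with the dependence stated in the theorem. Apply Lemma~\ref{lem:conc} to three vectors:
\begin{itemize}
\item the average shard minimizer, which has mean $\mu$, with $k=B$ and $a=L/m$;
\item the average shard gradient at these minimizers, which has mean $\nu$, with $k=B$ and $a=L(1+\kappa)$;
\item $\nabla f_{S_0}(\theta^*)-\nabla f_{S_0}(\mu)$, with $k=b$ and $a=\kappa L/\sqrt b$, using $\norm{\mu-\theta^*}\le L/(m\sqrt b)$ from \eqref{eq:bias}.
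\end{itemize}
Except with probability $5\cdot4^{-C}<\beta$, all three are within $\bigo(1/b)$ of their means, $\good$ holds, and $\norm Z^2\le8\sigma_0^2(d+C)$. By \eqref{eq:bias}, we then have $\norm{u-\mu}\le W$ and $\norm{g-\nabla F(\mu)}\le MW$. So each bracket in
\begin{align*}
\nabla h(\theta^*)-\nabla F(\theta^*)={}&\bigl[\nabla f_{S_0}(\theta^*)-\nabla f_{S_0}(\mu)-\nabla F(\theta^*)+\nabla F(\mu)\bigr]\\
&+\bigl[\nabla f_{S_0}(\mu)-\nabla f_{S_0}(u)\bigr]+\bigl[g-\nabla F(\mu)\bigr]
\end{align*}
has norm at most $MW$. By sensitivity, the minimizer of $h$ is within $3\kappa W$ of $\theta^*$. Since $D\gamma^\tau\le L\delta/m\le W$, the last two iterates $v$ and $\tilde\theta$ are within $4\kappa W$ of $\theta^*$. Comparing gradients through $\theta^*$ gives $\norm{\nabla F(\tilde\theta)-\nabla h(v)}\le11M\kappa W$.

The last projection satisfies $\ip{\nabla h(v)+(\tilde\theta-v)/\eta}{\tilde\theta-\theta^*}\le0$. By convexity and $1/\eta\le M$,
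\[
F(\tilde\theta)-F(\theta^*)\le\ip{\nabla F(\tilde\theta)-\nabla h(v)-(\tilde\theta-v)/\eta}{\tilde\theta-\theta^*}\le(11+8)M\kappa W\cdot4\kappa W .
\]
This gives \eqref{eq:alpha}, because $\kappa\le2/(1-\gamma)$ and $\sigma_0\le8\sqrt2\,\Delta\sqrt{\lambda_1+\epsilon}/\epsilon$.
\end{proof}

\end{document}
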